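# A Locality-Based Imbalance Bound for Optimal Mahalanobis Matching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal pair matching is a standard method for learning treatment effects from observational data. With continuous covariates the pairs are inexact, and the remaining imbalance can invalidate inference. Guo and Rothenhäusler (2023) conjectured that the unadjusted paired randomization test is nevertheless valid after optimal Mahalanobis matching on up to three covariates. Jin (2026) proved the analogous statement for a different design, which minimizes squared distances. We prove the conjecture for the ordinary, estimated Mahalanobis distance, under regularity conditions no stronger than Jin's. For every power $p\in[1,2]$ of the distance and every dimension $d$, the imbalance is at most $n^{-2/\max(d,3)}$ up to logarithmic factors, uniformly over smooth functions. The main step is a locality theorem: with high probability, the partner of a unit in the globally optimal matching is determined by polylogarithmically many nearby units.

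## 1. Introduction

Estimating the effect of a treatment from observational data is a basic problem in causal learning. Optimal pair matching [12] assigns a distinct control to every treated unit so as to minimize the total covariate distance, usually the Mahalanobis distance. The pairs are then often analyzed as if they came from a randomized experiment.

This analysis requires the imbalance between the matched groups to be $o_P(n^{-1/2})$. That is hard to verify, because the units compete for controls and one change can propagate through the whole matching. Abadie and Imbens [2] handle several covariates by letting the control pool grow much faster than the treated group. When the groups have comparable sizes, Sävje [13] showed that matching is generally inconsistent if the propensity score exceeds $1/2$. For propensity scores bounded below $1/2$, Guo and Rothenhäusler [5] established the validity of the unadjusted paired randomization test with one covariate and conjectured that it extends to dimension three.

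The closest result is due to Jin [7], who proved root-$n$ negligible imbalance for $d\le3$ when the sum of *squared* distances is minimized, and gave counterexamples for $d\ge4$. That proof integrates by parts in the optimal value. This suits the squared distance, whose gradient is proportional to the displacement within a pair. The gradient of the ordinary distance records only the direction, and the conjecture for that distance was left open.

We prove the conjecture by showing that the optimal matching is local. Changing one unit alters the matching along a single alternating path. We show that if this path is likely to pass through a region, then it is comparably likely to end there. Since it ends only once, it rarely travels far. Locality then lets us cancel the first-order imbalance by reflection. The argument covers all powers $p\in[1,2]$, so it also gives an explicit uniform rate in Jin's setting.

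Several ingredients come from elsewhere. We use classical facts about assignment games [4, 11, 14], a near-tie estimate in the spirit of Wegner [15], and Widman's hole-filling iteration [16]. Krishnan and Ray [8] used local modifications of alternating paths to prove uniqueness of monomer–dimer ground states. Bounds on match lengths under excess supply, related to Lemma 3.1, appear in [3, 6]. For matching with replacement, the cancellation of first-order bias is due to [1].

## 2. Preliminaries

**Sampling model.** We observe $n$ i.i.d. units $(X_i,Z_i,Y_i)$, where $Z_i\in\{0,1\}$ is the treatment and $\mathbb P(Z=1)>0$. We make the following assumptions throughout.

- The covariate $X$ has a Lipschitz density $f$, bounded away from zero, on a compact convex set $\mathcal X\subset\mathbb R^d$ with nonempty interior.
- The propensity score $e(x)=\mathbb P(Z=1\mid X=x)$ is Lipschitz, and $\sup e<1/2$.

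Thus $f_1=ef$ and $f_0=(1-e)f$ satisfy $f_1\le\alpha f_0$ for some $\alpha<1$. The group sizes satisfy $1\le n_1\le n_0$ with probability tending to one.

**Optimal pair matching.** Fix $p\in[1,2]$. Let $\hat A$ be a matrix computed from $(X_i,Z_i)_{i\le n}$, with $\hat A-A_0=O_P(n^{-1/2})$ for some invertible $A_0$.

**Definition 2.1.** An *optimal pair matching* is an injection $m$ from treated units to controls that minimizes $\sum_{Z_i=1}|\hat A(X_i-X_{m(i)})|^p$. Ties are broken using only $(X_i,Z_i)_{i\le n}$. Its *imbalance* in a function $g$ is
$$I_n(g)=\frac1{n_1}\sum_{Z_i=1}\big(g(X_i)-g(X_{m(i)})\big).$$

Mahalanobis matching is the case $p=1$ and $\hat A=\hat\Sigma^{-1/2}$, where $\hat\Sigma$ is the sample covariance. After a linear change of variables, we assume $A_0=I$.

**Scaling and conventions.** Put $h=n^{-1/d}$ and $r=(\log n)^2$, and take $n$ large. We magnify space by $1/h$. The units of group $z$ then have intensity $\lambda_z(x)=f_z(hx)$ on $\Omega=\mathcal X/h$, with associated measure $\Lambda_z$.

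Balls $B(x,t)$ are closed, and $|E|$ is the volume of $E$. A *site* is a point $a\in\mathbb Z^d$, and $Q_a=a+[-\frac12,\frac12)^d$. Constants $c,C>0$ depend only on the model and may change between occurrences. A quantity is *negligible* if it is $O(n^{-K})$ for every $K$, uniformly in the locations and conditioning involved.

**Matching with an opt-out.** For a finite configuration $\omega$ of treated and control points, and a matrix with $\|A-I\|\le1/4$, define
$$\Phi_A(\omega)=\min_M\Big\{\sum_{(x,y)\in M}|A(x-y)|^p+r^p\,\#\{\text{unmatched treated points}\}\Big\},$$
where $M$ ranges over partial matchings. The *marginal cost* of a treated point $x$ is
$$u_{A,\omega}(x)=\Phi_A(\omega)-\Phi_A(\omega-x)\in[0,r^p].$$
We omit $A$ when $A=I$. Given an optimal $M$, call its unmatched controls *free*, and let $\rho(w)$ be the minimum of $r$ and the distance from $w$ to the free controls. We use five facts.

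**(F1)** Deleting pairs or unmatched points of an optimal matching leaves an optimal matching of the remaining points. Every pair $(x,y)$, with $x$ treated, satisfies $|A(x-y)|\le r$ and $|x-y|\le2\rho(x)$. Every unmatched treated point has $\rho(x)\ge r/2$. The last two statements hold because $x$ could opt out or take a free control.

**(F2)** Suppose a control $z$ is added to $\omega$. Give each treated point $x$ the *score* $u_{A,\omega}(x)-|A(x-z)|^p$, and give the option of staying free the score $0$. In any optimal matching of $\omega+z$, the control $z$ takes an option of maximal score. Indeed, the best cost under each option is $\Phi_A(\omega)$ minus its score.

**(F3)** (Shapley [14].) Adding a treated point or removing a control cannot decrease $u_\omega(x)$.

**(F4)** (Demange [4], Leonard [11].) Marginal costs form part of an optimal dual solution. That is, there are prices $\pi(y)\ge0$, zero at free controls, such that $u_\omega(x)\le|x-y|^p+\pi(y)$ for all $x,y$, with equality on $M$. In particular $u_\omega(x)\le\rho(x)^p$, and $|x-y|^p\le u_\omega(x)$ for $(x,y)\in M$.

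**(F5)** For $d\ge2$, $A=I$ and almost every configuration, all subconfigurations have unique optimal matchings. This is because the cost difference of two distinct matchings is a nonconstant real-analytic function on the connected set of configurations with distinct points.

**Poisson processes.** The *Poisson model* consists of independent Poisson processes with intensities $\lambda_0$ and $\lambda_1$. The Mecke formula [9] states that, for nonnegative $G$,
$$\mathbb E\sum_{\text{controls }z\in\omega}G(z,\omega-z)=\int\mathbb E\,G(z,\omega)\lambda_0(z)\,dz.$$
The total variation distance between two Poisson processes is at most the $L^1$ distance between their intensities. By Le Cam's inequality [10], on a set containing $k$ sample points on average, the sample and the Poisson model are within total variation distance $k^2/n$.

## 3. Locality of Optimal Pair Matching

Draw a ball of radius $u_\omega(x)^{1/p}$ around each treated point. By (F2), a new control is used if it falls inside one of these balls and stays free if it falls outside all of them. Extra demand enlarges the balls, and the resulting alternating path ends in the shell between the old and new unions. We will compare the growth of the balls with the volume of this shell. Three lemmas prepare the comparison.

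The first shows that free controls are dense. Its constants $J,\zeta,C_1$ are fixed in the proof. For $q\in\{1,2,4,\dots\}$, tile space by cubes of diameter $6^{-J}q$. For $v\in q\mathbb Z^d$, call $B(v,C_1q)$ an *irregular ball of scale $q$* if
$$\sum_{\text{tiles }T\subset B(v,C_1q)}\ \sum_{z=0,1}|N_z(T)-\Lambda_z(T)|>\zeta q^d,$$
where $N_z$ counts points of group $z$. The number of these tiles is bounded. By Bernstein's inequality, a given ball is irregular with probability at most $Ce^{-cq^d}$, both for the sample and in the Poisson model.

**Lemma 3.1 (Free controls are dense).** *For any optimal matching of any $\omega\subset\Omega$, every $x\in\Omega$ with $\rho(x)\ge1$ lies in an irregular ball of some scale $q\in(\rho(x)/2,r]$.*

*Proof.* Put $\varepsilon=1/(10J)$. Let $y$ maximize $\rho(\cdot)-\varepsilon|\cdot-x|$ on $\Omega$, and put $s=\rho(y)$. Then
$$s\ge\rho(x),\qquad |y-x|\le s/\varepsilon,\qquad \rho(w)\le s+\varepsilon|w-y|\quad(w\in\Omega).$$
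Choose the scale with $q\le s<2q$. For $0\le j\le J$, put $t_j=6^{-j}s/2$, and let $E_j$ be the union of the tiles meeting
$$\{w\in\Omega:\rho(w)\ge t_j,\ |w-y|\le(5j+1)s\}.$$

Let $j<J$, and let $z\in E_j$ be a control. Then $|z-y|\le(5j+2)s$ and $\rho(z)\ge t_j/2>0$, so $z$ has a partner $x'$. By (F1),
$$|x'-z|\le2\rho(x')\le3s+2\varepsilon|x'-z|,$$
so $|x'-z|\le4s$. Also $\rho(z)\le\rho(x')+|x'-z|\le3\rho(x')$, so $\rho(x')\ge t_{j+1}$. Hence $x'\in E_{j+1}$, and $N_0(E_j)\le N_1(E_{j+1})$.

Take $C_1=30J+4+\sqrt d$, and let $v\in q\mathbb Z^d$ be nearest to $x$. The ball $B(v,C_1q)$ contains $x$ and every $E_j$. If it is not irregular, then $\Lambda_0(E_j)\le\alpha\Lambda_0(E_{j+1})+\zeta q^d$. Since $E_0\supset B(y,s/2)\cap\Omega$ and $\Omega$ is convex,
$$cs^d\le\Lambda_0(E_0)\le\big(C\alpha^J(5J+2)^d+J\zeta\big)s^d,$$
with $c,C$ independent of $J$ and $\zeta$. Choosing $J$ large and then $\zeta$ small gives a contradiction. ∎

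Next take $A=I$. Let $\omega'$ arise from $\omega$ by adding a treated point $o$ or removing a control $o$. For treated $x\in\omega$, define the *increment*
$$\Delta_\omega(x)=u_{\omega'}(x)-u_\omega(x)\in[0,r^2].$$
The second lemma shows that an increment is carried by a path and survives deletions elsewhere.

**Lemma 3.2 (Increments survive deletion).** *Let $M$ be optimal for $\omega$, and suppose $\Delta_\omega(x)>0$. There are pairs $(x_1,y_1),\dots,(x_k,y_k)\in M$ with $x_k=x$, $|x_1-o|\le2r$ and $|x_{i+1}-x_i|\le2r$ that have the following property. Fix $j\le k$, and obtain $\tilde\omega$ by deleting any treated points other than $x_1,\dots,x_j$, together with their $M$-partners. Then $u_{\tilde\omega}\le u_\omega$ at every remaining treated point, and*
$$\Delta_{\tilde\omega}(x_i)\ge\Delta_\omega(x)\qquad(i\le j).$$

*Proof.* Let $M^*$ be optimal for $\omega'-x$, and consider the component of $x$ in $M\cup M^*$. If it does not contain $o$, exchanging $M$ and $M^*$ on it gives
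$$\Phi(\omega-x)+\Phi(\omega')\le\Phi(\omega)+\Phi(\omega'-x),$$
contrary to $\Delta_\omega(x)>0$.

Both $o$ and $x$ have degree at most one, so the component is a path from $o$ to $x$. List its $M$-edges in order as $(x_i,y_i)$. Then $(x_i,y_{i+1})\in M^*$, and either $o=y_1$ or $(o,y_1)\in M^*$. All these edges have length at most $r$.

Switching $M$ along the path up to $x_i$ gives a matching of $\omega'-x_i$ with cost $\Phi(\omega)+b_i$, where
$$b_i=|o-y_1|^p+\sum_{l<i}|x_l-y_{l+1}|^p-\sum_{l\le i}|x_l-y_l|^p.$$
Off the path, $M$ and $M^*$ have equal cost by optimality. Thus $\Phi(\omega'-x)=\Phi(\omega)+b_k$. With $U=\Phi(\omega')-\Phi(\omega)$, this reads
$$\Delta_\omega(x)=U-b_k-u_\omega(x_k).$$
By (F4), applied to $(x_i,y_{i+1})$ and $(x_{i+1},y_{i+1})$, the quantity $b_i+u_\omega(x_i)$ is nondecreasing in $i$.

Let $b$ be the cost in $M$ of the deleted points. By (F1), $\Phi(\tilde\omega)=\Phi(\omega)-b$. Putting the deleted points back shows that
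$$\Phi(\tilde\omega')\ge\Phi(\omega')-b,\qquad \Phi(\tilde\omega-w)\ge\Phi(\omega-w)-b$$
for every remaining treated $w$. In particular $u_{\tilde\omega}\le u_\omega$. For $i\le j$ the switch is still available, so $\Phi(\tilde\omega'-x_i)\le\Phi(\omega)-b+b_i$. Combining these inequalities gives
$$\Delta_{\tilde\omega}(x_i)\ge U-b_i-u_\omega(x_i)\ge\Delta_\omega(x).\qquad∎$$

For the rest of this section, let $d\ge2$. Put $\beta=2/d$ if $d\ge3$, and $\beta=1/3$ if $d=2$.

**Lemma 3.3 (Near ties).** *For $x\ne x'$, let $E$ be the set of $z\in B(x,2r)\cap B(x',2r)$ at which $|z-x|^p-|z-x'|^p$ lies in a given interval of length $\gamma$.*

*(a) The points $z\in E$ for which the triangle $xx'z$ has area at least $\kappa$ form a set of volume at most $r^C\gamma/\kappa^2$.*

*(b) We have $|E|\le r^C(\gamma/|x-x'|)^\beta$.*

*Proof.* Put $s=|x-x'|$. Consider a line parallel to $x'-x$ at distance $b>0$ from $x$. Along it, the function equals $\phi(t)-\phi(t-s)$, where $\phi(t)=(t^2+b^2)^{p/2}$. We have $\phi''(t)\ge b^2(t^2+b^2)^{p/2-2}$. So on the interval where the line meets both balls, the function has derivative at least $sb^2/(2r)^3$. The line therefore meets $E$ in length at most
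$$\min\{4r,\ 8r^3\gamma/(sb^2)\}.$$
In (a), $sb\ge2\kappa$ and $s\le4r$, so $sb^2\ge\kappa^2/r$. Integrating over the lines proves the claim. For (b), bound the minimum by $r^C(\gamma/(sb^2))^\beta$. The integral $\int_0^{2r}b^{d-2-2\beta}\,db$ converges because $2\beta<d-1$. ∎

We now define locality. The *window* of a site $a$ is $B(a,L)$, and its *collar* is $B(a,L)\setminus B(a,L-2r)$. For a subset $S$ of the collar points, let $\omega_S$ consist of $S$ and all points in $B(a,L-2r)$. The *reference matching* is the optimal matching of all points in the window, with $A=I$.

Call $Q_a$ *settled* if each control in $Q_a$ takes its reference option (the same partner, or staying free) in every optimal matching of every $\omega_S$, for every $A$ with $\|A-I\|\le rn^{-1/2}$. This event depends only on the points in the window.

**Theorem 3.4 (Locality).** *There is a constant $C_2$ such that the following holds with $L=r^{C_2}$. In the Poisson model, whenever $B(a,L)\subset\Omega$,*
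$$\mathbb P(Q_a\text{ is not settled})\le r^Cn^{-\beta/2}.$$

*Proof.* Center the window at $0$. We first study a single change in the collar, and then pass to all $S$ and $A$ by monotonicity.

Condition on the collar points and fix $S$. Put $\omega=\omega_S$, and let $\omega'$ arise by adding one treated collar point $o$ or removing one collar control $o$. The points inside the collar remain Poisson. Define the shell
$$H(\omega)=\Big\{z:\ \max_x\big(u_\omega(x)-|x-z|^p\big)<0<\max_x\big(u_{\omega'}(x)-|x-z|^p\big)\Big\}.$$
Let $D_a$ be the largest increment $\Delta_\omega(x)$ over treated $x\in Q_a$, or zero if there is none. Set
$$\ell=r^3,\qquad\kappa=r^{-7d},\qquad R=(C_3\log r)^{1/d},$$
where $C_3$ is a large constant. In Steps 1–3, $L$ is any fixed large power of $r$, and the exponents in the factors $r^C$ do not depend on that power.

*Step 1: Clean layers.* Call a site $v$ *bad* if one of the following holds.

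1. The ball $B(v,\sqrt d)$ meets an irregular ball of scale in $(R/2,r]$.
2. The ball $B(v,9R)$ contains more than $2\|f\|_\infty|B(0,9R)|$ points.
3. The ball $B(v,3r)$ contains two points at distance less than $\kappa$, or three points spanning a triangle of area less than $\kappa$.

The first two events have probability at most $Ce^{-cR^d}$. The third has probability at most $Cr^{3d}\kappa$ by a first moment bound: given two points at distance $s$, the third must lie in a set of volume at most $Cr^{d-1}\kappa/s$, and $1/s$ is locally integrable for $d\ge2$. For large $C_3$, a site is therefore bad with probability at most $Cr^{-4d}$. Badness depends only on the points in $B(v,Cr)$.

Let $|a|\le L-3\ell$. The probability that $B(a,\ell)$ contains $\lceil r\rceil$ bad sites with disjoint dependence balls is at most $(C\ell^dr^{-4d})^{\lceil r\rceil}$, which is negligible. Otherwise its bad sites are covered by at most $r$ balls of radius $Cr$. Since $r^2=o(\ell)$, there is then an $s\in[\ell/4,\ell/2]$ such that no site $v$ with $\big||v-a|-s\big|\le10r$ is bad.

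We call this a *clean layer* around $a$. By Lemma 3.1 and (F4),
$$u_\omega(x)\le R^p\quad\text{for every treated }x\text{ with }\big||x-a|-s\big|\le9r.\tag{1}$$

*Step 2: Increments create shell volume.* We claim that, for $|a|\le L-3\ell$,
$$\mathbb E D_a\le r^C\,\mathbb E|H(\omega)\cap B(a,\ell)|+\text{negligible}.\tag{2}$$

Suppose that $D_a>0$ and that there is a clean layer of radius $s$ around $a$. Apply Lemma 3.2 to a point attaining $D_a$. Let $w=x_j$ be the first of the points $x_i$ in $B(a,s)$, so that $|w-a|\ge s-2r$. Let $v$ be the site nearest to $w$.

Form $\tilde\omega$ by deleting all treated points in $B(w,6R)$ other than $x_1,\dots,x_j$, together with their partners. By (1) and (F4), all deleted points lie in $B(v,9R)$.

Consider the balls $B(x,u_{\tilde\omega}(x)^{1/p})$. If one meets $B(w,5R)$, its center is within $r+5R$ of $w$. By (1) and Lemma 3.2, its radius is then at most $R$. Its center thus lies in $B(w,6R)$ and must be one of $x_1,\dots,x_j$. The ball around $w$ has radius at least $|w-y_j|\ge\kappa$.

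Put $\nu=(a-w)/|a-w|$. For each $w_0$ in the $(d-1)$-dimensional disc of radius $\kappa$ centered at $w$ and orthogonal to $\nu$, consider the segment
$$\{w_0+\sigma\nu:0\le\sigma\le4R\}\subset B(w,5R).$$
It starts in the ball around $w$. For $\sigma\ge3R$, its points are at distance at least $3R$ from $w$ and lie in $B(a,s-2R)$. Since $x_1,\dots,x_{j-1}\notin B(a,s)$, these points lie in none of the balls.

Let $\sigma_*<3R$ be the last parameter at which the segment lies in a ball, say the one around $x_i$. For $\sigma_*<\sigma<\sigma_*+D_a/r^2$, the point $z=w_0+\sigma\nu$ is outside all the balls. On the other hand, Lemma 3.2 gives
$$|z-x_i|^p\le u_{\tilde\omega}(x_i)+4RD_a/r^2<u_{\tilde\omega}(x_i)+D_a\le u_{\tilde\omega'}(x_i).$$
Thus $z\in H(\tilde\omega)$. Integrating over $w_0$ yields
$$|H(\tilde\omega)\cap B(v,9R)|\ge c\kappa^{d-1}D_a/r^2.\tag{3}$$

It remains to account for the deletion. For each fixed site $v$, let $\omega^v$ be obtained by retaining each point in $B(v,9R)$ independently with probability $1/2$. If $v$ is not bad, every possible deletion has conditional probability at least $2^{-CR^d}\ge r^{-C}$. Also, the law of $\omega^v$ has density at most
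$$\exp\big(\tfrac12(\Lambda_0+\Lambda_1)(B(v,9R))\big)\le r^C$$
with respect to the law of $\omega$. Hence (3) and Step 1 give, up to a negligible term,
$$\mathbb E D_a\le r^C\!\!\sum_{|v-a|\le2\ell/3}\!\!\mathbb E|H(\omega^v)\cap B(v,9R)|\le r^C\!\!\sum_{|v-a|\le2\ell/3}\!\!\mathbb E|H(\omega)\cap B(v,9R)|.$$
These balls lie in $B(a,\ell)$ and cover each point at most $CR^d$ times. This proves (2).

*Step 3: A passing path requires a near tie.* Put $F(t)=\mathbb E|H(\omega)\cap B(0,t)|$. Let $M$ and $M'$ be the optimal matchings of $\omega$ and $\omega'$. Their symmetric difference is empty or a single path starting at $o$, since any other component could be exchanged, contrary to (F5).

By (F2), a control $z\in\omega$ with $z\in H(\omega-z)$ is free in $M$ and matched in $M'$. It must be the other end of the path. For $t\le L-2r$, the Mecke formula therefore gives
$$cF(t)\le\mathbb P\big(\text{the path ends in }B(0,t)\big)\le1.\tag{4}$$

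Let $t\le L-7\ell$, and suppose the path ends in $B(0,t)$. It has a vertex whose norm is within $r$ of $t+3\ell$. Outside a negligible event, all sites in $B(0,L-3\ell)$ have clean layers, including the site nearest to this vertex.

The path crosses that layer. It therefore contains a control $z$, with partners $x$ in $M$ and $x'$ in $M'$, such that the triangle $xx'z$ has area at least $\kappa$. Moreover $x'\in Q_a$ for some site with $t+2\ell\le|a|\le t+4\ell$.

We count such controls by the Mecke formula. If a control $z$ added to $\omega$ takes $x$, and the same control added to $\omega'$ takes $x'$, then (F2) and $\Delta_\omega(x)\ge0$ imply
$$u_\omega(x)-u_\omega(x')-\Delta_\omega(x')\le|z-x|^p-|z-x'|^p\le u_\omega(x)-u_\omega(x').$$
By Lemma 3.3(a), the eligible $z$ form a set of volume at most $r^CD_a$. Both $x$ and $x'$ lie in $B(a,3r)$. Configurations with more than $Cr^d$ points in that ball make a negligible contribution. Consequently,
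$$F(t)\le r^C\sum_{t+2\ell\le|a|\le t+4\ell}\mathbb E D_a+\text{negligible}.\tag{5}$$

*Step 4: Iteration.* Substitute (2) into (5). The balls $B(a,\ell)$ lie in $B(0,t+5\ell)\setminus B(0,t)$ and cover each point at most $C\ell^d$ times. Thus, for some $K=r^{C_4}$ independent of $L$,
$$F(t)\le K\big(F(t+5\ell)-F(t)\big)+\text{negligible}.$$
Rearranging gives
$$F(t)\le\frac K{K+1}F(t+5\ell)+\text{negligible}.$$
Take $L=r^{C_4+5}$. Starting at $t=2\ell$, we can iterate at least $cKr^2$ times. By (4), $F(2\ell)$ is negligible. By (2), so is $\mathbb E D_a$ for every $|a|\le\ell$.

Let $S^-$ consist of all collar controls, and let $S^+$ consist of all treated collar points. By (F3),
$$u_{\omega_{S^-}}\le u_{\omega_S}\le u_{\omega_{S^+}}$$
inside the collar, simultaneously for every $S$. We can pass from $S^-$ to $S^+$ with one change per collar point. Sum the preceding bound over these changes and remove the conditioning. It follows that
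$$D^*=\max_{x\in B(0,3r)}\big(u_{\omega_{S^+}}(x)-u_{\omega_{S^-}}(x)\big)\in[0,r^2]$$
has negligible expectation. The maximum is over treated points, and is zero if there are none.

*Step 5: From marginal costs to partners.* Let $N$ be the number of points in the window. Optimal pairs have length at most $2r$. So replacing $I$ by an admissible $A$ changes the optimal value of any subconfiguration by at most $r^CNn^{-1/2}$.

Add a control $z\in Q_0$. Only treated points within $2r$ of $z$ can be its partner. For all $S$ and $A$, their scores differ from the reference scores by at most
$$\gamma=D^*+r^C(N+1)n^{-1/2}.$$
If $z$ ever departs from its reference option, then two of its options have reference scores within $2\gamma$ of each other.

For two treated options, we apply Lemma 3.3(b). If one option is to stay free, then $|z-x|^p$ lies in an interval of length $4\gamma$. Since $d/p\ge1$, this confines $z$ to volume at most $r^C\min(\gamma,1)\le r^C\gamma^\beta$. The Mecke formula now gives
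$$\mathbb P(Q_0\text{ is not settled})\le r^C\,\mathbb E\Big[\gamma^\beta\Big(N+\sum_{x\ne x'}|x-x'|^{-\beta}\Big)\Big],$$
where the sum is over treated points in $B(0,3r)$. The expression in parentheses has second moment at most $r^C$, because $2\beta<d$. Step 4 gives $\mathbb E\gamma^{2\beta}\le r^Cn^{-\beta}$. The Cauchy–Schwarz inequality completes the proof. ∎

A settled cube is unaffected by every admissible choice of $S$ and $A$ at once. This is what allows the matrix $\hat A$ to be estimated from the data being matched.

## 4. Bound for the Imbalance and Validity of Inference

Let $\mathcal F$ be the class of functions on $\mathcal X$ whose gradient is bounded by one and is $1$-Lipschitz.

**Theorem 4.1 (Imbalance bound).** *For every $d\ge1$ and $p\in[1,2]$, optimal pair matching satisfies*
$$\sup_{g\in\mathcal F}|I_n(g)|=O_P\big(n^{-2/\max(d,3)}(\log n)^C\big).$$
*In particular, the left side is $o_P(n^{-1/2})$ for $d\le3$.*

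*Proof.* We replace the matching by the reference matchings, and then use their symmetry.

*Step 1: Removal of the opt-out.* With probability tending to one, $\|\hat A-I\|\le rn^{-1/2}$ and no irregular ball of scale in $(r/4,r]$ meets $\Omega$. By Lemma 3.1 and (F1), a minimizer for $\Phi_{\hat A}$ then matches every treated point. The two optimization problems have the same value, so $m$ is also optimal for $\Phi_{\hat A}$. In particular,
$$\max_{Z_i=1}|X_i-X_{m(i)}|\le2rh.\tag{6}$$
This proves the theorem for $d=1$. From now on, let $d\ge2$.

*Step 2: Reduction to local statistics.* In magnified coordinates, let $V_a$ be the sum of $x-z$ over the pairs $(x,z)$ of $m$ whose control $z$ lies in $Q_a$. Fix a point $z_a\in Q_a\cap\Omega$ for each cube meeting $\Omega$. Taylor's formula and (6) give, uniformly over $\mathcal F$,
$$n_1I_n(g)=h\sum_a\nabla g(hz_a)\cdot V_a+O(nh^2r^2).\tag{7}$$

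Call $a$ *interior* if its window lies in $\Omega$. By convexity, the other cubes contain $O_P(Lnh)$ points. They contribute $O_P(r^Cnh^2)$ to (7).

For interior $a$, define $W_a$ like $V_a$, but from the reference matching of its window. Set $W_a=0$ if the window contains more than $2\|f\|_\infty|B(0,L)|$ points. Then $|W_a|\le r^C$, and with probability tending to one no window is this crowded.

Now delete from $m$ all pairs not contained in the window, and all free controls outside it. By (F1) and (6), what remains is an optimal matching of some $\omega_S$ for the matrix $\hat A$. Hence, on an event of probability tending to one,
$$|V_a-W_a|\le r^C\mathbf 1\{Q_a\text{ is not settled}\}$$
for every interior $a$. By Theorem 3.4 and Le Cam's inequality, replacing $V_a$ by $W_a$ changes (7) by
$$O_P(r^Cnh\,n^{-\beta/2}).\tag{8}$$

*Step 3: Cancellation by reflection.* Reflecting the window through $a$ almost surely changes the sign of $W_a$. It changes the intensities by at most $CLh$ pointwise, so it changes the Poisson law by at most $CL^{d+1}h$ in total variation. Thus $|\mathbb E W_a|\le r^Ch$ in the Poisson model.

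Disjoint windows are independent in that model. Applying Le Cam's inequality to their union shows that, for the actual sample,
$$|\mathbb E[W_a\cdot W_{a'}]|\le r^C(h^2+n^{-1})\le r^Ch^2$$
whenever the windows are disjoint. Each window meets at most $r^C$ others. Every fixed set $\mathcal D$ of $k$ interior sites therefore satisfies
$$\mathbb E\Big|\sum_{a\in\mathcal D}W_a\Big|\le r^C(\sqrt k+kh).\tag{9}$$

*Step 4: Uniformity over $\mathcal F$.* Set $W_a=0$ at non-interior sites. Group the unit cubes into nested dyadic blocks of side $2^j$, for $0\le j\le j_*$, where $2^{j_*}$ is of order $1/h$. At most $Cn2^{-jd}$ blocks of level $j$ meet $\Omega$.

Choose a point of $\Omega$ in each such block, using $z_a$ at level zero. Telescoping $\nabla g$ along these points gives
$$\sup_{g\in\mathcal F}\Big|\sum_a\nabla g(hz_a)\cdot W_a\Big|\le C\sum_{j\le j_*}2^jh\sum_{\mathcal D\text{ of level }j}\Big|\sum_{a\in\mathcal D}W_a\Big|.$$
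By (9) and $d\ge2$, the right side has expectation at most
$$r^C\sum_{j\le j_*}2^jhn\,(2^{-jd/2}+h)\le r^Cnh.$$
Combine this with (7), (8) and $n_1/n\to\mathbb P(Z=1)>0$. We obtain
$$\sup_{g\in\mathcal F}|I_n(g)|=O_P\big(r^C(h^2+hn^{-\beta/2})\big).$$
The term $hn^{-\beta/2}$ equals $n^{-2/d}$ for $d\ge3$ and $n^{-2/3}$ for $d=2$. ∎

We turn to inference. Let $Y=Y(Z)$, where the potential outcomes $(Y(0),Y(1))$ are independent of $Z$ given $X$. Write $\mu_z$ and $\sigma_z^2$ for their conditional means and variances. Assume that $\mu_0$ has a Lipschitz gradient, $\sigma_0^2$ is continuous, and $\mathbb E[Y(z)^4\mid X]$ is bounded for $z=0,1$. Put
$$\tau=\mathbb E[Y(1)-Y(0)\mid Z=1],$$
$$V=\operatorname{Var}\big(\mu_1(X)-\mu_0(X)\mid Z=1\big)+\mathbb E\big[\sigma_1^2(X)+\sigma_0^2(X)\mid Z=1\big],$$
and assume $V>0$.

Let $\hat\tau$ and $\hat V$ be the sample mean and variance of the pair differences $U_i=Y_i-Y_{m(i)}$. The *paired randomization test* compares $\hat\tau$ with its distribution under independent uniform sign changes of the $U_i$.

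**Theorem 4.2 (The Guo–Rothenhäusler conjecture).** *Let $d\le3$ and $p\in[1,2]$. Then*
$$\sqrt{n_1}(\hat\tau-\tau)\Rightarrow N(0,V),\qquad \hat V\to V\ \text{in probability}.$$
*If $\tau=0$, and in particular under the sharp null $Y(1)=Y(0)$, the rejection probability of the paired randomization test tends to its nominal level.*

*Proof.* We use the standard decomposition of [2, 7]. With $\varepsilon_i=Y_i-\mu_{Z_i}(X_i)$,
$$\sqrt{n_1}(\hat\tau-\tau)=\frac1{\sqrt{n_1}}\sum_{Z_i=1}\big(\mu_1(X_i)-\mu_0(X_i)-\tau\big)+\frac1{\sqrt{n_1}}\sum_{Z_i=1}(\varepsilon_i-\varepsilon_{m(i)})+\sqrt{n_1}\,I_n(\mu_0).$$
The last term is $o_P(1)$ by Theorem 4.1. The first obeys the ordinary central limit theorem.

Given all $(X_i,Z_i)$, the summands of the second term are independent and centered, with bounded fourth moments. By (6) and the continuity of $\sigma_0^2$, their average variance converges to the second part of $V$. The conditional characteristic function of this term therefore converges in probability to the corresponding Gaussian one. Since the first term is a function of the conditioning variables, the sum converges to $N(0,V)$.

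By (6), $\max_i|\mu_0(X_i)-\mu_0(X_{m(i)})|\to0$ in probability. Expanding the square and using the law of large numbers and the conditional Chebyshev inequality gives $n_1^{-1}\sum(U_i-\tau)^2\to V$ in probability. Hence $\hat V\to V$.

If $\tau=0$, then $n_1^{-1}\sum U_i^2\to V$ and $n_1^{-2}\sum U_i^4\to0$ in probability. By Lyapunov's theorem, the sign-change distribution of $\sqrt{n_1}\hat\tau$ converges in probability to $N(0,V)$. Its quantiles converge to those of the limiting sampling distribution, which proves the last claim. ∎

## 5. Concluding Remarks

Optimal pair matching is local when controls outnumber treated units by a fixed margin throughout the covariate space. Under the stated smoothness conditions, this justifies unadjusted Wald intervals and paired randomization tests after ordinary Mahalanobis matching on up to three covariates. For $d\ge4$ and $p=2$, Jin's examples [7] have expected imbalance of order $n^{-2/d}$, the same power as in Theorem 4.1. We have not proved a corresponding lower bound for $p<2$, and we have not optimized the logarithmic factor.
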